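\documentclass[10pt,pra,twocolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\id}{\mathbb{I}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fid}{\mathsf{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bin}{\{0,1\}}

\begin{document}

\title{Erased symbols need not be sent:\\ oblivious transfer with a storage-bounded sender}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
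In the bounded-storage model, oblivious transfer is usually built by sending a long quantum-encoded string of which the receiver keeps only a fraction. Must the erased part be paid for in qubits? We show that the answer depends on whose quantum memory is limited. With classical communication free, 1-out-of-$M$ oblivious transfer of $\ell$-bit strings needs about $M\ell$ qubits if the sender is unrestricted. If instead the sender can store $q$ qubits and the receiver is unrestricted, then $\Theta(q+\ell+\log M)$ qubits are necessary and sufficient at every small constant error. A second protocol, with negligible error but superpolynomial classical communication, reaches the optimal rate of one bit per qubit whenever the sender's storage rate is below one. The honest parties use noiseless multi-qubit operations, but no quantum storage.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that Alice owns a database of $M$ strings of $\ell$ bits each, and that Bob wants one of them. He does not want to say which, and she does not want to give away the others. This task is called 1-out-of-$M$ oblivious transfer. Quantum communication alone cannot make it secure~\cite{lo}. It does become secure if, during a waiting time $\Delta t$, a cheating party can keep quantum information only in a bounded~\cite{dfss} or noisy~\cite{wst,kww} memory.

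Mandayam and Wehner~\cite{mw} showed that this memory may hold any fraction $\nu<1$ of the transmitted pulses. Their tool is \emph{non-uniform weak string erasure}. Alice sends $n$ symbols, each in one of $d+1$ mutually unbiased bases, and each symbol reaches Bob with probability $1/(d+1)$. Later work tied security to the quantum capacity of the memory~\cite{bfw} and reached every $\nu<1$ with BB84 states~\cite{dfw}.

As $\nu$ approaches one, the dimension $d$ in~\cite{mw} grows, and almost every pulse carries a symbol that is erased. This suggests a question. Does Alice have to send qubits for the symbols that Bob will never see, or only for those that he receives?

The protocols above limit Bob's memory and leave Alice unrestricted. Since oblivious transfer of bits can be reversed~\cite{ww}, this may look like a convention. We show that it decides the answer, and that the two choices can differ exponentially in cost.

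\subsection{Results}

Let $N$ be the total number of qubits sent. Classical communication is free, and there is no prior entanglement or shared secret. During the wait, a dishonest Alice keeps any classical data, but quantum data only through a channel $\cF$.

For a state on $RG$, let $\Fid(R|G)$ be the largest probability of passing the test for a maximally entangled state with $R$, after a channel is applied to $G$. We call $\cF$ \emph{$(N,\alpha)$-lossy} if its input and output have at most $N^2$ qubits, and
\begin{align}\label{eq:lossy}
\Fid(R|\cF(Q))\le 2^{-\alpha N}
\end{align}
for every state of an $N$-qubit system $R$ and the input $Q$. A perfect memory of $\nu N$ qubits is lossy with $\alpha=1-\nu$. Now let $\cN$ be a fixed finite-dimensional channel whose quantum capacity is below $1/\nu$. Entanglement generation above capacity has exponentially small fidelity~\cite{bt,ct}, so $\cN^{\otimes\nu N}$ is lossy for some $\alpha>0$ and all large $N$.

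We take $M=2^r$ with $r\ge1$, and use the randomized form of oblivious transfer (Definition~\ref{def:ot}).

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1]$. There are protocols for 1-out-of-$2^r$ oblivious transfer of $\ell$-bit strings with the parameters below. They need no quantum storage, and are secure against an unrestricted Bob and against any Alice with $(N,\alpha)$-lossy storage.
\begin{enumerate}
\item[(i)] For every $\eps>0$ there is a constant $\Gamma=\Gamma(\alpha,\eps)$ such that, whenever $\ell\ge\Gamma r$, error $\eps$ is achieved with $2\ell\le N\le\Gamma\ell$. The running time is polynomial in $2^r$ and $\ell$.
\item[(ii)] For all sufficiently large integers $\kappa$ and all $r\le\kappa$, error $2^{-\Omega(\alpha\kappa)}$ is achieved with
\[
N=(2+O(1/\kappa))\kappa^{23},\qquad \ell=(1-O(1/\kappa))N .
\]
\end{enumerate}
\end{theorem}

The matching limits hold for arbitrary interactive protocols, provided a dishonest party may at least follow the protocol and record the classical messages.

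\begin{theorem}\label{thm:lower}
Consider 1-out-of-$M$ oblivious transfer of $\ell$-bit strings with sufficiently small error $\eps$.
\begin{enumerate}
\item[(i)] We have $N\ge(1-O(\sqrt\eps))\ell$ and $N\ge\frac12\log M-O(1)$.
\item[(ii)] If the protocol is secure against an Alice who can store $N$ qubits, then $N\ge(1-O(\eps^{1/4}))M\ell$, and it is insecure against an unrestricted Bob.
\end{enumerate}
\end{theorem}

Part (ii) adapts arguments of Lo~\cite{lo} and Nayak~\cite{nayak}; see also~\cite{wiwu}. The main contribution is Theorem~\ref{thm:main}.

Suppose Alice can store $q$ qubits and Bob is unrestricted. Apply Theorem~\ref{thm:main}(i) with $\alpha=1/2$ to strings of length $\max\{\ell,\Gamma r,q\}$, and truncate them. With Theorem~\ref{thm:lower}, this shows that the optimal cost at any small constant error is
\begin{align}
N=\Theta(q+\ell+\log M).
\end{align}
Moreover, the best asymptotic rate $\ell/N$ is exactly $1$ for every $\nu<1$, even for $M=2^{N^{\Omega(1)}}$. With an unrestricted Alice it is at most $1/M$, however small Bob's memory is.

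By the usual conversion to chosen inputs~\cite{beaver}, Bob can thus learn an $\ell$-bit value $f(x,y)$, for $y\in\bin^r$, from $O(q+\ell+r)$ qubits at constant error. Neither the length of Alice's input $x$ nor the complexity of $f$ enters. As always in oblivious transfer, a dishonest Alice may use any table in place of $f(x,\cdot)$.

Quantum private queries~\cite{glm} also use $O(\log M)$ qubits, but they are only cheat-sensitive: the database holder can learn the query, at the risk of being caught. Hoover, Persiano and Yeo~\cite{hpy} make even the total communication independent of circuit size, for computationally bounded semi-honest parties. The bounded-storage one-time programs of Barhoush and Salvail~\cite{bs} limit the receiver's memory, and their quantum communication grows with the circuit.

\subsection{Techniques}

Alice encodes a table $X$ with $D$ entries as $\sum_i\pm\ket{i,X(i)}$. If the signs stay secret, even an unrestricted Bob gets just one random entry. The difficulty is that Alice may send a different state in order to learn $i$. We therefore make her commit to classical descriptions of all her states, and open some of them. These descriptions are far longer than the quantum transmission. The central step shows that lossy storage still binds her to them. The result is a sparse version of weak string erasure, in which Alice can tamper with a few positions. A classical protocol then removes this defect at almost no loss in rate.

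Several ingredients are known. Commit-and-open testing comes from~\cite{bbcs}, with the analysis of~\cite{bf} and the blocks of~\cite{wiwu}. Our test is the hidden matching measurement~\cite{bjk,gav}. Weaker commitments to long strings with few qubits go back to Kent~\cite{kent}, and two-stage hashing to~\cite{dhrs}. Lemma~\ref{lem:sample} is a version of entanglement sampling~\cite{dfw}. The classical protocol uses instance hiding~\cite{bfe}, symmetrically private retrieval~\cite{gikm}, packed secret sharing~\cite{fy} and random linear tests~\cite{ligero}. It also uses the observation of~\cite{dfns} that attacks in superposition double the required privacy threshold.

\section{Sparse Weak String Erasure}

In \emph{sparse} weak string erasure (WSE), Alice obtains $n$ tables $X_1,\dots,X_n$, each with $D$ entries of $\lambda$ bits. Bob obtains one random index $i_p$ for each table, together with $X_p(i_p)$. A given symbol thus reaches him with probability $1/D$. Unlike in~\cite{mw}, he gets exactly one symbol from each table. A dishonest Bob learns nothing about the other entries. A dishonest Alice can tamper with at most $t$ tables, possibly in superposition. Appendix~\ref{app:wse} has the formal definition.

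\subsection{Protocol}

A pulse consists of an address register of $\omega$ qubits and a value register of $\lambda$ qubits. Put $W=2^\omega$. A \emph{full table} $T=(s,v)$ assigns a bit $s(w)$ and a value $v(w)\in\bin^\lambda$ to each address $w$, and describes the state
\begin{align}
\ket{T}=\frac1{\sqrt W}\sum_w(-1)^{s(w)}\ket{w,v(w)}.
\end{align}
For a power of two $D\le W$, let $\bar w$ denote the first $\log D$ bits of $w$.

Bob can test a pulse before he learns $T$. Hadamard gates on the value register turn $\ket T$ into a uniform superposition of all strings $z=(w,y)$, with signs $(-1)^{s(w)+y\cdot v(w)}$. Bob applies them and picks a uniform string $u$. If $u=0$, the test passes. Otherwise he measures in the basis $(\ket z\pm\ket{z\oplus u})/\sqrt2$, and later compares the relative sign with $T$. Up to conjugation by the signs, the accepting projector is $(\id+\mathsf X^u)/2$, where $\mathsf X^u$ shifts by $u$. Averaged over $u$, the accepting operator is therefore
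\begin{align}\label{eq:test}
\tfrac12\left(\id+\proj T\right).
\end{align}

There are $m$ blocks, each with $\kappa$ \emph{key} pulses and $b$ \emph{data} pulses, and $m_0<m$ blocks are opened. We set
\begin{align*}
n_0&=m(\kappa+b), & n&=(m-m_0)b,\\
N&=n_0(\omega+\lambda), & K&=\kappa W(\lambda+1),\\
\Delta&=bD(\lambda+1)+N^2 .
\end{align*}
In both protocols, a missing or malformed message is replaced by a fixed valid one.

\medskip\noindent\textbf{Protocol 1: Sparse WSE}
\begin{enumerate}
\item \textbf{Alice:} Picks $n_0$ independent uniform full tables $T_p$ and sends the states $\ket{T_p}$.
\item \textbf{Bob:} Divides the pulses uniformly at random into blocks of key and data pulses, and picks a uniform set $J$ of $m_0$ blocks. He applies the test measurement to all key pulses and to the data pulses in $J$. He measures the other $n$ pulses in the computational basis.
\item[] \emph{The waiting time $\Delta t$ passes.}
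\item \textbf{Bob:} Announces the division, but not $J$. Let $k_j\in\bin^K$ consist of the key tables of block $j$. For each $j$, he sends a $K$-wise independent hash function $f_j$ with $K-4\Delta$ output bits, and Alice returns $f_j(k_j)$. He then sends a 2-universal $g_j$ with $\Delta$ output bits, and she returns $g_j(k_j)$.
\item \textbf{Alice:} For each data pulse, picks a uniform \emph{short table} $\tilde X_p$ of $D$ signs and $D$ values. Its values form $X_p$. She announces the masks $T_p(w)\oplus\tilde X_p(\bar w)$ for all $w$. For each block she sends a 2-universal $h_j$, and the block's short tables encrypted with the pad $h_j(k_j)$.
\item \textbf{Bob:} Announces $J$, and Alice sends $k_j$ for $j\in J$. He checks both hash values, recovers all full tables of these blocks, and checks his test outcomes against them.
\item \textbf{Outputs:} Alice outputs $X_p$ for the $n$ unopened data pulses. From his outcome $(w,v)$ on such a pulse, Bob outputs $i_p=\bar w$ and the value $y_p$ obtained by unmasking $v$. If a check failed, he outputs fresh uniform $i_p$ and $y_p=0$ instead.
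\end{enumerate}

\begin{theorem}\label{thm:wse}
Let Alice's storage be $(N,\alpha)$-lossy, and suppose that $\omega\le\alpha\lambda/4$ and $W\ge2^\kappa\Delta$. For every integer $t_0\ge0$, Protocol~1 implements sparse WSE with $t=bt_0$ and error $O(\sqrt\eta+m\exp(-\alpha\kappa/32))$, where
\begin{align}\label{eq:eta}
\eta=\max_{\cB\subseteq[m]}\Ex_J\left[2^{-|J\cap\cB|}\,\mathbf 1\{|\cB\setminus J|>t_0\}\right].
\end{align}
\end{theorem}

If both parties are honest, all checks pass and the outputs have exactly the required distribution. We now outline the security proof, which is given in Appendix~\ref{app:wse}.

\subsection{Security against dishonest Bob}

The pulses and hash values leave Bob with at least $2\Delta$ bits of uncertainty about each unopened key. The pad $h_j(k_j)$ therefore hides the short tables. Their secret signs destroy all coherence between different values of $\bar w$, so each unopened data pulse amounts to one classical entry of $X_p$.

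\subsection{Security against dishonest Alice}

Suppose Alice could open a block to keys spread over a sizeable part of $\bin^K$. Such a key is so long that a randomly chosen entry is nearly uniform, even given the other value registers and the environment. The value registers of the key pulses would then be nearly maximally entangled with Alice and the short address registers. For randomly chosen pulses, this contradicts~\eqref{eq:lossy}. Her possible keys therefore lie in a classical list, from which $f_j$ and $g_j$ single out one. After that, Bob is simply testing a random sample against a fixed product state.

\section{Oblivious transfer}\label{sec:ot}

Sparse WSE with $n=1$ and $t=0$ is already 1-out-of-$D$ oblivious transfer, and this gives Theorem~\ref{thm:main}(i). To reach rate one we must open few blocks and tolerate $t>0$. We treat the tables as $n$ servers, of which $t$ may be corrupt. Fix
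\begin{align}\label{eq:par}
n=\kappa^7,\quad t=\kappa^4,\quad\theta=1/\kappa,\quad L=n-11\theta n .
\end{align}
Let $\FF$ be the field with $2^{2n}$ elements, and choose distinct points $a_1,\dots,a_n,\beta_1,\dots,\beta_L\in\FF$.

A \emph{sharing} of $c\in\FF$ is a word $\zeta\in(\FF^L)^n$ of the form
\begin{align}
\zeta_{p,u}=c+(a_p-\beta_u)\rho_u(a_p),\qquad\deg\rho_u<17t .
\end{align}
The sharings form a linear code $\cC$. For fixed $c$ and uniform $\rho_u$, any $17t$ of the symbols $\zeta_p$ are uniform and independent. A \emph{query} for $c\in\FF^r$ consists of sharings $\zeta^1,\dots,\zeta^r$ of its coordinates. Its $p$-th symbol is the matrix $z_p=(\zeta^1_p,\dots,\zeta^r_p)\in\FF^{L\times r}$.

An \emph{answer system} $A$ is a tuple $(P_1,\dots,P_L,\mu)$. Each $P_u$ lies in the span of the multilinear monomials in $r$ variables and the squares of these variables. The polynomial $\mu$ has degree below $L+\theta n$ and vanishes at every $\beta_u$. For $z\in\FF^{L\times r}$ with rows $z[u]$, put
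\begin{align}
A_p(z)=\sum_{u=1}^L\phi_u(a_p)P_u(z[u])+\mu(a_p),
\end{align}
where the $\phi_u$ are the Lagrange polynomials for $\beta_1,\dots,\beta_L$. Answer systems form a vector space. Since $17t\max\{r,2\}\le\theta n$ for large $\kappa$, they have the following property.
\begin{quote}
$(\ast)$ On a query for $c$, the answers $A_p(z_p)$ are the values at $a_p$ of a polynomial of degree below $L+\theta n$ that equals $P_u(c)$ at each $\beta_u$. For uniform $\mu$, it is uniform among such polynomials.
\end{quote}
We identify table indices with $\FF^L\times\FF^{L\times r}$, and table entries with $\FF^{\kappa^9}$.

\medskip\noindent\textbf{Protocol 2: Oblivious transfer}
\begin{enumerate}
\item \textbf{Alice and Bob:} Run sparse WSE.
\item \textbf{Bob:} Picks a uniform $C\in\bin^r$, a uniform query $\zeta^1,\dots,\zeta^r$ for $C$, and a uniform $\zeta^0\in\cC$. He sends $o_p=i_p-(\zeta^0_p,z_p)$ for all $p$.
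\item \textbf{Alice:} Sends a uniform $\chi\in\FF^r$. Bob returns $\zeta=\zeta^0+\sum_{s\ge1}\chi_s\zeta^s$, which must lie in $\cC$. Define $\iota_p(z)=o_p+(\zeta_p-z\chi,z)$, so that $\iota_p(z_p)=i_p$.
\item \textbf{Alice:} Picks independent uniform answer systems $A^v$ for $0\le v<\kappa^9$. For all $p$ and all $z\in\FF^{L\times r}$, she sends
\[
(A^v_p(z))_v+X_p(\iota_p(z)).
\]
Bob subtracts $y_p$ from the entry at $(p,z_p)$ to get his answers.
\item \textbf{Bob:} Sends uniform $\xi_v\in\FF$ for $v\ge1$. Alice returns the answer system $A^*=A^0+\sum_{v\ge1}\xi_vA^v$. At $\kappa^2$ independent uniform positions $p$, Bob checks that the same combination of his answers equals $A^*_p(z_p)$.
\item \textbf{Outputs:} Alice outputs $S_c=(P^v_u(c))_{u\in[L],\,v\ge1}$ for each $c\in\bin^r$. For each $v\ge1$, Bob decodes his answers to the nearest polynomial of degree below $L+\theta n$. He outputs $C$ and the string $Y$ of their values at the $\beta_u$. If his check failed, he sets $Y=0$.
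\end{enumerate}

The proofs are in Appendix~\ref{app:ot}.

\subsection{Security against dishonest Alice}

Each term of Alice's state depends on at most $2t$ symbols of the query, so she learns nothing about $C$. We must also prevent her from making $Y$ depend on the randomness of the query. Step~5 forces her tables to be close to answer systems, and decoding removes the remaining errors.

\subsection{Security against dishonest Bob}

Bob might ask half of the servers for one string and half for another. However, he can decrypt an answer only where his symbols agree with $\zeta$. Because $\chi$ is random, his symbols at these positions are part of a single valid query.

\section{Conclusion}

When the sender's storage is limited, the number of qubits needed for oblivious transfer is governed by her memory and by what the receiver obtains. When she is unrestricted, it is at least about the size of the whole database. The saving persists up to the limit $\nu<1$ of~\cite{mw}.

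These results concern fundamental limits. They assume noiseless operations on large entangled pulses. The rate-one protocol uses $2^{O(\kappa^{15})}$ bits of classical communication, and we have not optimized its exponents. It remains open whether rate one can be reached efficiently or with noisy devices, and whether $\log M=\Omega(N)$ is compatible with negligible error.

\appendix

\section{Sparse Weak String Erasure}\label{app:wse}

Closeness always refers to trace distance. The outputs of dishonest parties are denoted by $A'$ and $B'$.

\begin{definition}\label{def:wse}
A protocol implements sparse WSE with parameters $(n,D,\lambda,t)$ and error $\eps$ if the following hold.

\textbf{Correctness:} For honest parties, $X$ and $i=(i_p)_p$ are uniform and independent, and $y_p=X_p(i_p)$.

\textbf{Security for Alice:} The state of $XB'$ is $\eps$-close to the marginal of a state with a classical $i$, in which the entries other than the $X_p(i_p)$ are uniform and independent of $(i,(X_p(i_p))_p,B')$.

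\textbf{Security for Bob:} There is a state with classical registers $\hat x,i,e$ such that setting $y_p=\hat x_p(i_p)\oplus e_p$ gives a state of $A'iy$ that is $\eps$-close to the real one. Its unnormalized conditional states on $A'$ have the form
\begin{align}\label{eq:local}
\sigma(\hat x,i,e)=\sum_{I,I'}\tr_Z\ket{\psi_I}\bra{\psi_{I'}} .
\end{align}
Here $I,I'\subseteq[n]$ have size at most $t$. The vector $\psi_I=\psi_I(\hat x,i,e)\in A'\otimes Z$ depends on $i$ only through $i_I$, and vanishes unless $e$ is supported in $I$. Finally, $\sum_{I,\hat x,i,e}\|\psi_I\|^2=1$.
\end{definition}

We use four standard facts.
\begin{enumerate}
\item[(F1)] $\dim R\cdot\Fid(R|G)$ is the least $x$ such that $\rho_{RG}\le x\,\id_R\otimes\sigma_G$ for some state $\sigma_G$~\cite{krs}.
\item[(F2)] The pretty good recovery map
\[
O\mapsto\big(\tr_G[\rho_G^{-1/2}\rho_{RG}\rho_G^{-1/2}O]\big)^{\top}
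\]
passes the test for the maximally entangled state with probability at least $\Fid(R|G)^2$~\cite{bk,bcw}.
\item[(F3)] Suppose a string has min-entropy at least $x+y$ given quantum side information. Then its 2-universal hash to $x$ bits is $2^{-y/2}$-close to uniform, given that information and the hash function~\cite{renner}.
\item[(F4)] If $\cS$ is a uniform $k$-element subset of a finite set and $\cB$ is a subset of density $\delta$, then $\Ex\,2^{-|\cS\cap\cB|}\le(1-\delta/2)^k$~\cite[Theorem 4]{hoeffding}.
\end{enumerate}
The hypotheses of Theorem~\ref{thm:wse} imply $\omega\ge2$, $\lambda\ge8/\alpha$ and $N\ge10n_0$.

\subsection{Security for honest Alice}

Bob chooses the division and $J$ adaptively, from at most $n_0!\,2^m$ possibilities. For each possibility, consider the experiment in which Alice acts as though it had been announced, whatever Bob says. The real final state is a sum over these experiments. From each we keep the part in which Bob does make that announcement.

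Fix one experiment and a block $j\notin J$. The key $k_j$ is independent of all other tables. Before step~4, Bob has received at most $N$ qubits and $K-3\Delta$ bits that depend on it. Its min-entropy, given his state and all other tables, is thus at least $3\Delta-2N\ge2\Delta$. The pad has at most $\Delta$ bits, and $k_j$ is never used again. By (F3), we may replace the ciphertext by a uniform string at cost $2^{-\Delta/2}$. Over all blocks and experiments, the total cost is at most $n_0!\,2^m m\,2^{-\Delta/2}\le2^{-N^2/4}$.

The masks are uniform and independent of the short tables. After the replacement, an unopened $\tilde X_p$ therefore enters Bob's view only through its pulse. Averaging over its signs dephases the register $\bar w$. We may thus let Alice measure this register before sending it, and call the outcome $i_p$. The pulse then depends on $X_p$ only through $X_p(i_p)$.

Each modified experiment now has the form required by Definition~\ref{def:wse}. This form survives selecting on Bob's announcement, summing and normalizing.

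\subsection{Security for honest Bob}

Bob's messages do not depend on his outcomes. We may therefore let him make each random choice when he announces it, and measure at the end.

Fix Alice's classical record at the wait. By giving her more classical information, we may assume that the pulses and her storage input are then in a pure state. After the wait there is a pure state $\Psi$ on $VGE$. Here $V=V_1\cdots V_{n_0}$ consists of the value registers, and $G$ consists of the storage output and all address registers. The environment $E$ of $\cF$ has at most $2N^2$ qubits.

Fix a block $j$. Its set $\cS$ of key pulses is a uniform $\kappa$-subset of $[n_0]$. Let $\cU$ be a uniform subset of $\cS$.

\begin{lemma}\label{lem:sample}
$\Ex_{\cU}\,\Fid(V_\cU|G)\le\sqrt2\exp(-\alpha\kappa/32)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:lossy} and (F1), $\rho_{VG}\le2^{(1-\alpha)N}\id\otimes\sigma$, where $\sigma$ is a state of the storage output. Normalizing the identity on the address registers and using (F1) again gives
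\[
\Fid(V|G)\le2^{-\alpha N+2n_0\omega}\le2^{-\alpha n_0\lambda/2}.
\]
Apply the pretty good recovery map and measure in the Bell basis. The outcome is a Pauli operator $P$ on $V$. Each outcome has probability at most $\Fid(V|G)$, since any fixed $P$ could be undone.

At most $2^{n_0+\alpha n_0\lambda/4}$ Pauli operators act on at most $\alpha n_0/8$ registers. Their total probability is at most $2^{n_0-\alpha n_0\lambda/4}\le2^{-n_0}$. By (F4), any other $P$ is trivial on $\cU$ with probability at most $(1-\alpha/16)^\kappa$.

Discarding the outputs outside $\cU$ turns the recovery map for $V$ into the one for $V_\cU$. By (F2),
\[
\Ex_\cU\,\Fid(V_\cU|G)^2\le\Pr[P_\cU=\id]\le2\exp(-\alpha\kappa/16).
\]
Jensen's inequality gives the claim.
\end{proof}

Given $\cS$, the whole interaction, including Bob's other random choices, is a measurement $\{M_k\}$ on Alice's storage output. Its outcome is the key that she sends for block $j$, or $\bot$ if $j\notin J$. Define
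\begin{align}
\Lambda=\{k\in\bin^K:\ \bra\Psi M_k\ket\Psi\ge2^{-(K-5\Delta)}\}.
\end{align}
Then $|\Lambda|\le2^{K-5\Delta}$, and $\Lambda$ does not depend on the actual choice of $f_j$ and $g_j$.

\begin{lemma}\label{lem:list}
The probability that Alice opens block $j$ with a key outside $\Lambda$, and that its key pulses pass their tests, is at most $22\exp(-\alpha\kappa/32)$.
\end{lemma}

\begin{proof}
For $k=(T_p)_{p\in\cS}$, let $\Pi_k=\bigotimes_{p\in\cU}\proj{T_p}$. Expanding the product of the operators~\eqref{eq:test}, the probability in question is $\Ex_{\cS,\cU}\,\gamma$, where
\[
\gamma=\sum_{k\in\bin^K\setminus\Lambda}\bra\Psi M_k\otimes\Pi_k\ket\Psi .
\]
Fix $\cS$ and $\cU$ with $\gamma\ge2^{-\kappa}$, and consider the unit vectors
\begin{align*}
\ket{\Psi_1}&=\sum_k\sqrt{M_k}\ket\Psi\ket k,\\
\ket{\Psi_2}&=\gamma^{-1/2}\sum_{k\in\bin^K\setminus\Lambda}\Pi_k\sqrt{M_k}\ket\Psi\ket k .
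\end{align*}
Their overlap is $\sqrt\gamma$. We count the register $k$ as part of $G$, so that $\Psi_1$ arises from $\Psi$ by an isometry on $G$.

In $\Psi_2$, every key has probability at most $2^{-(K-5\Delta-\kappa)}$. Let $E'$ consist of $E$ and the value registers outside $\cU$. It has at most $3\Delta$ qubits, and $\kappa\le\Delta$. Once $k$ is measured, its conditional von Neumann entropy thus satisfies
\begin{align}\label{eq:keyent}
H(k|E')\ge K-9\Delta .
\end{align}

Given $k$, the pulses in $\cU$ are in the pure states $\ket{T_p}$. After $G$ is traced out, $V_\cU$ therefore holds the classical string $v(w)=(v_p(w_p))_{p\in\cU}$, where $w$ is uniform and independent of $kE'$. For fixed $w$, add the same address $x$ to every $w_p$. The $W$ resulting strings $v(w\oplus x)$ are disjoint parts of $k$. Subadditivity and~\eqref{eq:keyent} give
\[
\sum_x\big(|\cU|\lambda-H(v(w\oplus x)|E')\big)\le9\Delta .
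\]
Averaging over $w$ and using concavity, we get
\[
|\cU|\lambda-H(V_\cU|E')_{\Psi_2}\le9\Delta/W .
\]

The left side is the relative entropy between the state of $V_\cU E'$ and the product of a maximally mixed state with the state of $E'$. Relative entropy $x$ implies root fidelity at least $2^{-x/2}$. By Uhlmann's theorem, some isometry on $G$ takes $\Psi_2$ to within Euclidean distance $3\sqrt{\Delta/W}$ of a unit vector in which $V_\cU$ is maximally entangled with a part of $G$. Applying the same isometry to $\Psi_1$ shows that
\[
\sqrt{\Fid(V_\cU|G)_\Psi}\ge\sqrt\gamma-3\sqrt{\Delta/W}.
\]
Hence $\gamma\le2\,\Fid(V_\cU|G)+19\cdot2^{-\kappa}$ for all $\cS$ and $\cU$. Now apply Lemma~\ref{lem:sample}.
\end{proof}

\emph{Extracting the tables.} The probability that $K$ elements of $\Lambda$ share a value of $f_j$ is at most
\[
|\Lambda|^K2^{-(K-4\Delta)(K-1)}\le2^{-\Delta}.
\]
Otherwise, fewer than $K$ elements match Alice's first reply. Since $K\le2^N$, the function $g_j$ is injective on them except with probability $K^22^{-\Delta}\le2^{2N-N^2}$.

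Let $\hat k_j$ be the unique element of $\Lambda$ matching both replies, or zero if there is no unique one. With the ciphertexts and masks, these keys define a full table $\hat T_p$ and values $\hat x_p$ for every data pulse. All of these are classical, and are fixed before $J$ is chosen. By Lemma~\ref{lem:list}, the event that Bob accepts some key other than $\hat k_j$ has probability $O(m\exp(-\alpha\kappa/32))$. We discard this event.

\emph{Sampling.} Imagine measuring every data pulse with $\{\proj{\hat T_p},\id-\proj{\hat T_p}\}$. Call a block bad if the second outcome occurs in it. This measurement commutes with the operators~\eqref{eq:test} for the tables $\hat T_p$, and a bad block passes those tests with probability at most $1/2$. So the probability that Bob accepts while more than $t_0$ unopened blocks are bad is at most $\eta$. By the gentle measurement lemma, at cost $O(\sqrt\eta)$ we may project the accepting part of the state onto the subspace where at most $t=bt_0$ unopened pulses deviate from $\ket{\hat T_p}$.

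\emph{The ideal state.} On an unopened pulse with $\hat T_p=(\hat s,\hat v)$, apply
\[
\ket{w,v}\mapsto(-1)^{\hat s(w)}\ket{w,v\oplus\hat v(w)}.
\]
This takes $\ket{\hat T_p}$ to $\ket+\ket0$, where $\ket+$ is the uniform superposition. It only relabels Bob's outcome as $(w,e_p)$, with $y_p=\hat x_p(i_p)\oplus e_p$. For each $\hat x$, a purification of the projected state is an orthogonal sum
\[
\sum_{|I|\le t}(\ket+\ket0)^{\otimes([n]\setminus I)}\otimes\ket{\varphi_I},
\]
where $I$ is the set of deviating pulses. Let $\psi_I(\hat x,i,e)$ be the component of the $I$-th term with outcome $(i,e)$. The purifying system and the unused address bits form $Z$.

These vectors depend on $i$ only through $i_I$, and vanish unless $e$ is supported in $I$. By orthogonality, their squared norms add up to the trace. The rejecting part of the state has the same form, with $\hat x=0$ and $I=\emptyset$ only. We add the two parts, keep a flag and Alice's record in $Z$, and normalize. This gives~\eqref{eq:local} and proves Theorem~\ref{thm:wse}.

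\section{Oblivious Transfer from Sparse Weak String Erasure}\label{app:ot}

We extend the definition used in~\cite{kww,mw} to $M$ strings.

\begin{definition}\label{def:ot}
In randomized oblivious transfer with error $\eps$, Alice outputs $S=(S_c)_c\in(\bin^\ell)^M$ and Bob outputs $(C,Y)$.

\textbf{Correctness:} For honest parties, the outputs are $\eps$-close to independent uniform $S$ and $C$, with $Y=S_C$.

\textbf{Security for Alice:} The state of $SB'$ is $\eps$-close to the marginal of a state with a classical $C$, in which $(S_c)_{c\ne C}$ is uniform and independent of $(C,S_C,B')$.

\textbf{Security for Bob:} The state of $A'CY$ is $\eps$-close to that of $A'CS_C$ in some state where $S$ is classical and $C$ is uniform and independent of $A'S$.
\end{definition}

\emph{Proof of Theorem~\ref{thm:main}(i).} In Protocol~1, take $b=1$, $m_0=m-1$, $t_0=0$, $D=2^r$, $\lambda=\ell$ and $\omega=r+3\lceil\log\ell\rceil$. Then $n=1$ and $t=0$, so Definition~\ref{def:wse} implies Definition~\ref{def:ot}. We have
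\[
\eta\le\max_{x=1,2,\dots}(x/m)2^{1-x}=1/m .
\]
Choose first $m$ and then $\kappa$, depending only on $\alpha$ and $\eps$, so that the error is at most $\eps$. If $\Gamma$ is large and $\ell\ge\Gamma r$, then $\omega\le\alpha\ell/4$ and $2\ell\le N\le2m(\kappa+1)\ell\le\Gamma\ell$. Also $W\ge2^r\ell^3\ge2^\kappa\Delta$, so Theorem~\ref{thm:wse} applies. Every step takes time polynomial in $W=O(2^r\ell^3)$. \qed

For part (ii), we use~\eqref{eq:par} and run Protocol~1 with
\begin{gather*}
b=t_0=\kappa^2,\quad m_0=\kappa^4,\quad m=\kappa^5+\kappa^4,\\
\lambda=2\kappa^{16},\quad\omega=5\kappa^{15},\quad\log D=2nL(r+1)\le4\kappa^{15}.
\end{gather*}
The hypotheses of Theorem~\ref{thm:wse} hold for large $\kappa$, and (F4) gives $\eta\le\exp(-\kappa/4)$. At cost $2^{-\Omega(\alpha\kappa)}$, we may therefore start Protocol~2 from the ideal states of Definition~\ref{def:wse}.

\subsection{Security for Bob}

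Let $\hat A_p(z)$ be the entry sent in step~4 minus $\hat x_p(\iota_p(z))$, with coordinates $\hat A^v_p(z)$. Bob's answers are then $\hat A_p(z_p)+e_p$. Define the distance between two functions of $(p,z)$ as the fraction of arguments on which they differ. For each $v\ge1$, choose an answer system nearest to $\hat A^v$. If Bob's check passes, define $S$ from these systems as in step~6. Otherwise put $S=0$.

\emph{$C$ is independent of $A'S$.} Fix $\hat x$, $e$, all messages of Protocol~2, and the checked positions. The query then determines $\zeta^0$, and $i_p=\iota_p(z_p)$. For given $C$ and query, Alice's unnormalized final state is a constant times
\begin{align}\label{eq:view}
\Pr[C,(z_p)_p]\;\mathcal E\big(\sigma(\hat x,(\iota_p(z_p))_p,e)\big),
\end{align}
where the completely positive map $\mathcal E$ depends only on the messages.

Each term of~\eqref{eq:local} depends on at most $2t$ symbols $z_p$, and the result of the check depends on at most $\kappa^2$ more. Since $2t+\kappa^2\le17t$, these symbols are uniform whatever $C$ is. The sum of~\eqref{eq:view} over the queries that pass the check is thus the same for all $C$, and so is the sum over those that fail. The fixed data and the result of the check determine $S$, which proves the claim.

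\emph{$Y=S_C$ with high probability.} We compare $\kappa^9$ pairs of functions: each $\hat A^v$, $v\ge1$, with its nearest system, and $\hat A^0+\sum_{v\ge1}\xi_v\hat A^v$ with $A^*$. Call the query \emph{typical} if, for every pair, the number of $p$ with a disagreement at $(p,z_p)$ is within $\theta n/2+t$ of $n$ times the distance.

There are at most $n^t$ sets $I$, so the Cauchy--Schwarz inequality gives
\[
\sigma(\hat x,i,e)\le n^t\sum_I\tr_Z\proj{\psi_I}.
\]
The sum on the right defines a normalized state in which $I$ is classical. Run the protocol on that state, and condition on $I$, the fixed data, $C$ and $(z_p)_{p\in I}$. By~\eqref{eq:view}, the remaining $z_p$ are uniform and $16t$-wise independent.

A sum of at most $n$ independent indicators has $2x$-th central moment at most $(2xn)^x$, and $2x$-wise independence suffices for this. Taking $x=8t$, a deviation of $\theta n/2$ has probability at most
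\[
\left(\frac{64t}{\theta^2n}\right)^{8t}=(64/\kappa)^{8t}.
\]
The positions in $I$ add a deviation of at most $t$. In the original state, the query is therefore atypical with probability at most $\kappa^9\kappa^{7t}(64/\kappa)^{8t}$. This is below $2^{-\kappa}$ for large $\kappa$.

Suppose that some $\hat A^v$, $v\ge1$, has distance more than $4\theta$ from all answer systems. Fix the other coefficients of $\xi$. At most one value of $\xi_v$ brings the combination within $2\theta$ of a system, since subtracting two such combinations would bring $\hat A^v$ within $4\theta$. Except with probability $1/|\FF|$, the distance to $A^*$ thus exceeds $2\theta$. For a typical query, Bob's answers then disagree with $A^*$ at more than $2\theta n-\theta n/2-2t\ge\theta n$ positions. His check misses them with probability at most $(1-\theta)^{\kappa^2}\le\exp(-\kappa)$.

Otherwise every $\hat A^v$, $v\ge1$, is within $4\theta$ of its nearest system. For a typical query, each coordinate of Bob's answers then has at most $4\theta n+\theta n/2+2t\le5\theta n$ errors. The Reed--Solomon code in $(\ast)$ has dimension $n-10\theta n$ and corrects that many. Hence $Y=S_C$ except with probability $O(2^{-\kappa})$.

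\subsection{Security for Alice}

Give Bob all $i_p$ and $X_p(i_p)$. Writing $i_p-o_p=(\zeta^0_p,z_p)$ defines words $\zeta^0,\dots,\zeta^r$. They need not lie in $\cC$, but they are fixed before $\chi$ is chosen.

The maps $\iota_p$ are injective. Every entry in step~4 is therefore hidden by its own uniform pad, unless $\iota_p(z)=i_p$. This equation holds exactly when $z=z_p$ and $p$ belongs to
\[
\mathcal Z=\Big\{p:\ \zeta_p=\zeta^0_p+\sum_{s\ge1}\chi_s\zeta^s_p\Big\}.
\]

Consider a fixed set of positions on which some $\zeta^s$, $s\ge1$, agrees with no codeword. Given the other coefficients, at most one value of $\chi_s$ makes the combination agree with a codeword on that set. Take a union bound over all $2^n$ sets. Except with probability $2^n/|\FF|=2^{-n}$, every $\zeta^s$ with $s\ge1$ agrees with a codeword on $\mathcal Z$.

Bob then sees only some of the answers to a valid query for a point $c\in\FF^r$, and this query is independent of Alice's systems. Give him all its answers. Conditioned on them, $A^0$ is independent of the other systems, and uniform on a coset of the space of systems whose answers vanish. So $A^*$ is uniform on a coset that Bob can compute, and tells him nothing more. By $(\ast)$, his view depends on the polynomials $P^v_u$ only through the values $P^v_u(c)$.

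A uniform $P^v_u$ has independent uniform values on $\bin^r$. If $c\in\bin^r$, we therefore set $C=c$. Otherwise one of the polynomials $x_s^2-x_s$ vanishes on $\bin^r$ but not at $c$. The values at $c$ are then independent of all of $S$, and we set $C=0$.

\subsection{Correctness}

For honest parties the check passes, and $Y=S_C$ by $(\ast)$. The strings are uniform and independent of $C$. Their length is $\ell=2nL(\kappa^9-1)=(2-O(1/\kappa))\kappa^{23}$, while $N=(2+O(1/\kappa))\kappa^{23}$. This proves Theorem~\ref{thm:main}(ii).

\section{Lower bounds}

We prove Theorem~\ref{thm:lower}. Let $\sT$ be the classical transcript of an honest run. We first show that $(S,C,Y)$ is, up to $O(\eps)$, ideally distributed and independent of $\sT$.

Apply security for Alice to a Bob who follows the protocol and outputs $(\sT,C,Y)$. Call the ideal choice $C'$. In the ideal state $\Pr[Y\ne S_C]\le2\eps$, while $\Pr[Y\ne S_C\mid C\ne C']\ge1/2$. Hence $\Pr[C\ne C']\le4\eps$. By security for Bob, $C$ is $O(\eps)$-close to uniform and independent of $(S,\sT)$.

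On average over $c$, resampling all strings except $S_c$ therefore changes the distribution of $(S,\sT)$ by $O(\eps)$. By Markov's inequality, this holds for two distinct values of $c$. Doing both resamplings replaces all of $S$. Together with correctness, this proves the claim.

Now purify the local operations of both parties. Given $\sT$, their state is pure. Its Schmidt rank is at most $2^N$, because a transmitted qubit at most doubles the rank, and local operations and conditioning do not increase it. Each party thus effectively holds $N$ qubits.

\emph{Part (i).} The Holevo bound and Fano's inequality give $N\ge I(S;CY|\sT)\ge(1-O(\sqrt\eps))\ell$.

Next, fix a transcript for which the conditional distribution is $O(\eps)$-close to ideal. For at least half of all values $s$ of $S$, Bob's state $\rho_s$ yields an output within $1/20$ of $(c,s_c)$ with uniform $c$. If two such values differ in more than $M/5$ strings, their states are at distance at least $1/10$. A Hamming ball of radius $M/5$ contains a fraction $2^{-\Omega(M)}$ of all $s$. A greedy choice thus gives $2^{\Omega(M)}$ states at pairwise distance at least $1/10$. By a volume bound, there are at most $2^{O(4^N)}$ such states on $N$ qubits. Hence $M=O(4^N)$.

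\emph{Part (ii).} An Alice with $N$ qubits of storage can run her purified protocol. At each wait she compresses her state to its support, which she can compute from the transcript. Let $\rho$ be her final state, including $\sT$, and let $\rho^c$ be this state conditioned on $C=c$. Security for Bob gives $\Ex_c\|\rho^c-\rho\|_1=O(\eps)$. Here and below, values of $c$ that never occur count as failures.

Fix $c_0$ with $\|\rho^{c_0}-\rho\|_1=O(\eps)$, and condition on $C=c_0$. By Uhlmann's theorem, Bob can act on his purified system $B$ and his copy of $\sT$ to approximate the joint state for $C=c$, and then read $Y$. On average over $c$, this yields $S_c$ with error $O(\sqrt\eps)$. By subadditivity and Fano's inequality,
\begin{align*}
N\ge I(S;B|\sT)&\ge H(S|\sT)-\sum_cH(S_c|B\sT)\\
&\ge(1-O(\eps^{1/4}))M\ell .
\end{align*}

Finally, an unrestricted Bob can carry out Lo's attack~\cite{lo}. He measures $C$, copies $Y$, switches to a random $c\ne C$ as above, and reads $Y$ again. Up to $O(\sqrt\eps)$, copying $Y$ is the same as copying $S_C$ from Alice's side, which commutes with the switch. He thus learns two strings with probability $1-O(\sqrt\eps)$. Security for Alice allows this with probability at most $1/2+\eps$. \qed

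\begin{thebibliography}{99}
\bibitem{lo} H.-K. Lo, Phys. Rev. A \textbf{56}, 1154 (1997).
\bibitem{dfss} I. Damg{\aa}rd, S. Fehr, L. Salvail and C. Schaffner, Proc. FOCS (2005), quant-ph/0508222.
\bibitem{wst} S. Wehner, C. Schaffner and B. Terhal, Phys. Rev. Lett. \textbf{100}, 220502 (2008).
\bibitem{kww} R. K\"onig, S. Wehner and J. Wullschleger, \emph{Unconditional security from noisy quantum storage}, arXiv:0906.1030.
\bibitem{mw} P. Mandayam and S. Wehner, \emph{Achieving the physical limits of the bounded-storage model}, arXiv:1009.1596.
\bibitem{bfw} M. Berta, O. Fawzi and S. Wehner, \emph{Quantum to classical randomness extractors}, arXiv:1111.2026.
\bibitem{dfw} F. Dupuis, O. Fawzi and S. Wehner, \emph{Entanglement sampling and applications}, arXiv:1305.1316.
\bibitem{ww} S. Wolf and J. Wullschleger, \emph{Oblivious transfer is symmetric}, Proc. EUROCRYPT (2006).
\bibitem{bt} S. Beigi and M. Tomamichel, \emph{Strong converses for quantum channel capacities from blowing-up lemmata}, arXiv:2609.11771, Theorem~1.
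\bibitem{ct} H.-C. Cheng and M. Tomamichel, \emph{No information transmission through quantum channels above capacity}, arXiv:2609.08998.
\bibitem{nayak} A. Nayak, \emph{Optimal lower bounds for quantum automata and random access codes}, Proc. FOCS (1999).
\bibitem{wiwu} S. Winkler and J. Wullschleger, \emph{On the efficiency of classical and quantum secure function evaluation}, arXiv:1205.5136.
\bibitem{beaver} D. Beaver, \emph{Precomputing oblivious transfer}, Proc. CRYPTO (1995).
\bibitem{glm} V. Giovannetti, S. Lloyd and L. Maccone, \emph{Quantum private queries}, arXiv:0708.2992.
\bibitem{hpy} A. Hoover, G. Persiano and K. Yeo, \emph{On the (quantum) communication complexity of secure MPC from a random oracle}, arXiv:2611.04052.
\bibitem{bs} M. Barhoush and L. Salvail, \emph{Powerful primitives in the bounded quantum storage model}, arXiv:2302.05724.
\bibitem{bbcs} C. H. Bennett, G. Brassard, C. Cr\'epeau and M.-H. Skubiszewska, \emph{Practical quantum oblivious transfer}, Proc. CRYPTO (1991).
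\bibitem{bf} N. Bouman and S. Fehr, \emph{Sampling in a quantum population, and applications}, arXiv:0907.4246.
\bibitem{bjk} Z. Bar-Yossef, T. S. Jayram and I. Kerenidis, \emph{Exponential separation of quantum and classical one-way communication complexity}, Proc. STOC (2004).
\bibitem{gav} D. Gavinsky, \emph{Quantum money with classical verification}, Proc. CCC (2012).
\bibitem{kent} A. Kent, Phys. Rev. Lett. \textbf{90}, 237901 (2003).
\bibitem{dhrs} Y. Z. Ding, D. Harnik, A. Rosen and R. Shaltiel, \emph{Constant-round oblivious transfer in the bounded storage model}, Proc. TCC (2004).
\bibitem{bfe} D. Beaver and J. Feigenbaum, \emph{Hiding instances in multioracle queries}, Proc. STACS (1990).
\bibitem{gikm} Y. Gertner, Y. Ishai, E. Kushilevitz and T. Malkin, J. Comput. Syst. Sci. \textbf{60}, 592 (2000).
\bibitem{fy} M. Franklin and M. Yung, \emph{Communication complexity of secure computation}, Proc. STOC (1992).
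\bibitem{ligero} S. Ames, C. Hazay, Y. Ishai and M. Venkitasubramaniam, \emph{Ligero: lightweight sublinear arguments without a trusted setup}, Proc. CCS (2017).
\bibitem{dfns} I. Damg{\aa}rd, J. Funder, J. B. Nielsen and L. Salvail, \emph{Superposition attacks on cryptographic protocols}, Proc. ICITS (2013).
\bibitem{krs} R. K\"onig, R. Renner and C. Schaffner, IEEE Trans. Inf. Theory \textbf{55}, 4337 (2009).
\bibitem{bk} H. Barnum and E. Knill, J. Math. Phys. \textbf{43}, 2097 (2002).
\bibitem{bcw} M. Berta, P. Coles and S. Wehner, Phys. Rev. A \textbf{90}, 062127 (2014).
\bibitem{renner} R. Renner, \emph{Security of quantum key distribution}, Ph.D. thesis, ETH Zurich (2005).
\bibitem{hoeffding} W. Hoeffding, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).
\end{thebibliography}

\end{document}
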